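# A Short Proof of the Condition-Number Estimate for Chebyshev-Filtered Low-rank Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank preconditioners for symmetric positive definite (SPD) systems correct the extremal eigenvalues on an approximate eigenspace and act as a scalar on its complement. Dong, Jiang, Ng, Ciaramella and Yin bounded the resulting condition number when the scalar lies in a positive interval containing the remaining eigenvalues and the subspace error is sufficiently small. In this work, we prove their theorem, with the same hypotheses and constants, by one application of the triangle inequality. The main idea is that the energy norm of the preconditioner is the norm of a vector that depends affinely on the projector. The argument also gives a stronger estimate, in which the coefficient of the subspace error is at most the square root of the original one. If the target eigenvalues include the smallest one, a variant holds with no smallness assumption.

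**Keywords:** low-rank preconditioner; condition number; approximate eigenspace; Chebyshev polynomial filtering; preconditioned conjugate gradient

## 1 Introduction

Consider the linear system

$$A_\mu x=b,\qquad A_\mu:=A+\mu I,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $\mu\ge0$, and $A_\mu$ is SPD. When (1) is solved by conjugate gradients with an SPD preconditioner $P$, the classical error bound depends on

$$\kappa_P:=\kappa_2\big(P^{-1/2}A_\mu P^{-1/2}\big).$$

A few outlying eigenvalues can be neutralized by a low-rank correction on their eigenspace. Since that eigenspace is known only approximately, one needs to know how its error affects $\kappa_P$.

This question has been studied for several related methods. Giraud and Gratton [2] analyzed the sensitivity of spectral preconditioners to inexact eigenpairs. Zhao [3] obtained angle-dependent eigenvalue bounds for deflation and coarse correction, and Kahl and Rittich [4] bounded the effective condition number of deflated conjugate gradients under a perturbation of the subspace. Recent perturbation results for scaled spectral preconditioners appear in [5, 6].

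Dong, Jiang, Ng, Ciaramella and Yin [1] approximate both spectral tails by randomized sketching and Chebyshev filtering. Their preconditioner is the Rayleigh–Ritz compression of $A_\mu$ on the computed subspace and a scalar on its complement. Their main estimate [1, Theorem 14] bounds $\kappa_P$ in terms of the projector error. Its proof, the only one we know of, is a matrix perturbation argument that compares this preconditioner with an oracle built from exact eigenvectors.

We give a shorter proof that uses no result of [1]. The preconditioner is quadratic in the projector, but its energy norm is the norm of an affine function of the projector. The triangle inequality therefore controls the perturbation from both sides at once. The closest earlier argument is that of Kahl and Rittich [4, Lemma 4.1 and Proposition 4.3]. They apply the triangle inequality to the Euclidean distance from a deflation subspace and obtain a square-root dependence on the condition number. Our step is of the same kind, applied to a projection and its complement together in a weighted norm.

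Section 2 fixes the notation. Section 3 proves the estimate and examines its sharpness. Section 4 records a consequence for the filter degree, and Section 5 concludes.

## 2 Preliminaries and notation

### 2.1 Spectral notation

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $L=\|A_\mu\|_2$. The target indices are

$$\mathcal J=\{1,\dots,\ell_1\}\cup\{n-\ell_2+1,\dots,n\},\qquad 1\le\ell:=\ell_1+\ell_2\le n.$$

The matrix $U_\ell$ has columns $u_j$, $j\in\mathcal J$, and $\Pi=U_\ell U_\ell^\top$.

By the Rayleigh principle, the extreme eigenvalues of $P^{-1/2}A_\mu P^{-1/2}$ are the extreme values of $x^\top A_\mu x/x^\top Px$ over $x\ne0$. This quotient is unchanged when $x$ is rescaled.

### 2.2 Practical preconditioner

Let $\hat U_\ell\in\mathbb R^{n\times\ell}$ be any matrix with orthonormal columns, and set $\hat\Lambda_\ell=\hat U_\ell^\top A\hat U_\ell$ and $\hat\Pi=\hat U_\ell\hat U_\ell^\top$. For $\alpha>0$, the preconditioner denoted by $P_{\rm che}^{(A_\mu)}$ in [1] is the SPD matrix

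$$P=\hat U_\ell(\hat\Lambda_\ell+\mu I_\ell)\hat U_\ell^\top+\alpha(I-\hat\Pi)=\hat\Pi A_\mu\hat\Pi+\alpha(I-\hat\Pi).\tag{2}$$

As in [1], we write

$$s=\|\Pi-\hat\Pi\|_2,\qquad \gamma=\min\Big\{\alpha,\ \min_{j\in\mathcal J}(\lambda_j+\mu)\Big\}.$$

Note that $0<\gamma\le L$.

## 3 Condition-number analysis

### 3.1 The main estimate

Part (b) of the following theorem is [1, Theorem 14]. Part (a) is the stronger bound that the proof produces.

**Theorem 1** *In the setting of Section 2, assume that $0<a_\mu\le\alpha\le b_\mu$ and that $\lambda_i+\mu\in[a_\mu,b_\mu]$ for all $i\notin\mathcal J$. Define*

$$\rho=\sqrt{\frac{\alpha+L}{\gamma}}\;s,\qquad \tau=\frac{\alpha+2L}{\gamma}\;s.$$

*(a) If $\rho<1$, then*

$$\kappa_P\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\,\frac{b_\mu}{a_\mu}.$$

*(b) If $\tau<1$, then*

$$\kappa_P\le\frac{1+\tau}{1-\tau}\cdot\frac{b_\mu}{a_\mu}.$$

*Proof* The function $N(y,z)=(y^\top A_\mu y+\alpha z^\top z)^{1/2}$ is a norm on $\mathbb R^n\times\mathbb R^n$, and (2) says that $\sqrt{x^\top Px}=N(\hat\Pi x,\,x-\hat\Pi x)$. Scale an arbitrary $x=\sum_ic_iu_i\ne0$ so that

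$$N(\Pi x,\,x-\Pi x)^2=\sum_{i\in\mathcal J}(\lambda_i+\mu)c_i^2+\sum_{i\notin\mathcal J}\alpha c_i^2=1.$$

Comparing this sum term by term with $\sum_ic_i^2$ and with $\sum_i(\lambda_i+\mu)c_i^2$ gives

$$\gamma\|x\|_2^2\le1,\qquad \frac{a_\mu}{\alpha}\le x^\top A_\mu x\le\frac{b_\mu}{\alpha}.\tag{3}$$

The pairs $(\hat\Pi x,\,x-\hat\Pi x)$ and $(\Pi x,\,x-\Pi x)$ differ by $(e,-e)$, where $e=(\hat\Pi-\Pi)x$. By the triangle inequality,

$$\Big|\sqrt{x^\top Px}-1\Big|\le N(e,-e)\le\sqrt{\alpha+L}\;s\,\|x\|_2\le\rho.\tag{4}$$

If $\rho<1$, then (3) and (4) place $x^\top A_\mu x/x^\top Px$ between $a_\mu/\big(\alpha(1+\rho)^2\big)$ and $b_\mu/\big(\alpha(1-\rho)^2\big)$. This proves (a).

Since $\gamma\le L$, we have $4\gamma(\alpha+L)\le(\alpha+2L)^2$, and hence $2\rho\le\tau$. If $\tau<1$, part (a) therefore applies. Its first factor equals $(1+t)/(1-t)$ with $t=2\rho/(1+\rho^2)\le\tau$, which proves (b). □

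**Remark 2** The proof in [1] has four steps, where $P_*$ denotes (2) with $\Pi$ in place of $\hat\Pi$:

1. It determines the spectrum of $P_*^{-1/2}A_\mu P_*^{-1/2}$.
2. It bounds $\kappa_P$ by a product of two condition numbers, using a congruence and similarity transformations.
3. It expands $\hat\Pi A_\mu\hat\Pi-\Pi A_\mu\Pi$ to estimate $\|P-P_*\|_2$.
4. It converts that estimate into a relative perturbation bound by dividing by $\gamma$.

The first step survives as the termwise comparison (3), and Rayleigh quotients dispose of the second in a routine way. The substantive change is that (4) replaces the last two steps, so that $P-P_*$ is never formed or estimated. No abridgment of those steps would give (a): in Remark 4 below, $\|P-P_*\|_2/\gamma$ tends to infinity while $\rho$ stays fixed.

### 3.2 Large subspace errors and sharpness

The proof of the main theorem is complete, and the remaining results are supplements. We first show that the smallness assumption can be dropped when the lower tail is targeted.

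**Corollary 3** *Let $a_\mu$, $b_\mu$, $\alpha$ and $\rho$ be as in Theorem 1, with no restriction on the size of $\rho$. If $\ell_2\ge1$, then*

$$\kappa_P\le(1+\rho)^4\,\frac{b_\mu}{a_\mu}.$$

*Proof* Scale $x$ as before; (3) and (4) hold for every $\rho$. Since $n\in\mathcal J$, we have $A_\mu\succeq\gamma I$, and so $P\succeq\gamma I$ by (2). Thus

$$\sqrt{\alpha+L}\;s\,\|x\|_2\le\rho\sqrt{x^\top Px}.$$

Together with (4), this gives $(1+\rho)^{-1}\le\sqrt{x^\top Px}\le1+\rho$. The claim follows from (3). □

The next example shows that $\rho$ measures the subspace error on the correct scale in the worst case.

**Remark 4** Fix $\rho>0$ and let $L>\max\{1,\rho^2\}$. Take $\mu=0$, $A=\operatorname{diag}(L,1,1)$ with the coordinate vectors as $u_i$, $\ell_1=\ell_2=1$, and $a_\mu=b_\mu=\alpha=1$. Then $\gamma=1$ and $P_*=A$. Choose

$$s=\frac{\rho}{\sqrt{L+1}},\qquad c=\sqrt{1-s^2},\qquad \hat U_\ell=[\,cu_1+su_2,\ u_3\,],$$

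so that $\|\Pi-\hat\Pi\|_2=s$. Both $A$ and $P$ fix $u_3$. On its orthogonal complement, in the basis $cu_1+su_2$, $su_1-cu_2$, they are

$$A=\begin{bmatrix}\theta&(L-1)sc\\(L-1)sc&1+(L-1)s^2\end{bmatrix},\qquad P=\begin{bmatrix}\theta&0\\0&1\end{bmatrix},\qquad\theta=Lc^2+s^2.$$

As $L\to\infty$, this block of $P^{-1}A$ has trace $2+(L-1)s^2\to2+\rho^2$ and determinant $L/\theta\to1$. Its eigenvalues tend to $q^{\pm2}$, where $q=\rho/2+\sqrt{1+\rho^2/4}$. Hence

$$\kappa_P\longrightarrow q^4\ge\max\{1+\rho/2,\ \rho\}^4.$$

An error $s$ of order $\sqrt{\gamma/L}$ can thus keep $\kappa_P$ away from the oracle value $1$, and the exponent $4$ in Corollary 3 cannot be lowered. In the same limit, both $\tau$ and $\|P-P_*\|_2\ge(L-1)sc$ tend to infinity.

## 4 Chebyshev-filtered subspace extraction

To relate Theorem 1 to the filter degree, we need the subspace bound [1, Theorem 3]. We include a brief proof by the classical argument for subspace iteration, for which no novelty is claimed; see [7, Chapter 5] and, for randomized versions, [8, 9].

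For subspaces with $\dim\mathcal S\le\dim\mathcal T$, the largest principal angle $\Theta(\mathcal S,\mathcal T)$ is the largest angle that a nonzero vector of $\mathcal S$ makes with $\mathcal T$. For equal dimensions, $\sin\Theta$ is the spectral norm of the difference of the orthogonal projectors.

**Proposition 5** *Let $A=U_1\Lambda_1U_1^\top+U_2\Lambda_2U_2^\top$ be a partitioned eigendecomposition, let $p$ be a polynomial, and set $Y=p(A)\Omega$ and $\Omega_i=U_i^\top\Omega$. Put $\beta_1=\|p(\Lambda_2)\|_2$ and $\beta_2=\sigma_{\min}(p(\Lambda_1))$. If $\Omega_1$ has full row rank and $\beta_2>0$, then*

$$\tan\Theta\big(\operatorname{range}(U_1),\operatorname{range}(Y)\big)\le\frac{\beta_1}{\beta_2}\,\|\Omega_2\Omega_1^\dagger\|_2.$$

*Proof* Let $F=p(\Lambda_2)\Omega_2\Omega_1^\dagger p(\Lambda_1)^{-1}$. Since $\Omega_1\Omega_1^\dagger=I$, every unit vector $w$ satisfies

$$Y\Omega_1^\dagger p(\Lambda_1)^{-1}w=U_1w+U_2Fw.$$

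This vector lies in $\operatorname{range}(Y)$, and its angle with $U_1w$ has tangent $\|Fw\|_2\le(\beta_1/\beta_2)\|\Omega_2\Omega_1^\dagger\|_2$. □

We now combine the two estimates for a single filter without oversampling, in exact arithmetic. Let $T_m$ be the Chebyshev polynomial of the first kind of degree $m$.

**Corollary 6** *Let $a_\mu$, $b_\mu$ and $\alpha$ be as in Theorem 1. In Proposition 5, take $U_1=U_\ell$, $\Omega\in\mathbb R^{n\times\ell}$ with $\Omega_1$ invertible, and $p=T_m\circ\phi$. Assume that $\phi$ is affine, with $|\phi(\lambda_i)|\le1$ for $i\notin\mathcal J$ and $|\phi(\lambda_j)|\ge\eta>1$ for $j\in\mathcal J$. Let $\hat U_\ell$ be an orthonormal basis of $\operatorname{range}(Y)$, and put $g=\eta+\sqrt{\eta^2-1}$ and $\omega=\|\Omega_2\Omega_1^{-1}\|_2$. Then $\kappa_P\le4b_\mu/a_\mu$ whenever*

$$g^m\ge6\,\omega\sqrt{\frac{\alpha+L}{\gamma}}.\tag{5}$$

*Proof* We have $\beta_1\le1$ and $\beta_2\ge\cosh(m\operatorname{arcosh}\eta)\ge g^m/2$. The matrix $U_1^\top Y=p(\Lambda_1)\Omega_1$ is invertible, so $Y$ has rank $\ell$. Proposition 5 gives $s=\sin\Theta\le\tan\Theta\le2\omega g^{-m}$. By (5), $\rho\le1/3$, and Theorem 1(a) yields the claim. □

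Reaching the same conclusion through Theorem 1(b) requires $\tau\le3/5$, which leads to the condition $g^m\ge\frac{10}{3}\,\omega\,(\alpha+2L)/\gamma$. The contribution of the spectral ratio to the sufficient degree is thus roughly halved.

## 5 Conclusion

The main condition-number estimate of [1] follows from a termwise comparison in the eigenbasis and one triangle inequality. Under the same spectral assumptions, this argument relaxes the accuracy requirement from $s<\gamma/(\alpha+2L)$ to $s<\sqrt{\gamma/(\alpha+L)}$. It also gives a bound for every $s$ when the smallest eigenvalue is targeted. Like the original theorem, these condition-number bounds compare exact and approximate subspaces of equal dimension and do not account for rounding errors.
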